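# A Second-Moment Proof of Consistency for the Moving Window Rule on Mixing Functional Random Fields

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous donnons une preuve courte des théorèmes de Younso sur la consistance et la consistance forte de la règle de la fenêtre mobile. Les données forment un champ stationnaire α-mélangeant sur $\mathbb Z^N$, à décroissance polynomiale d'exposant $\theta>2N$. On suppose une condition de Besicovitch, une borne sur les probabilités jointes des petites boules et des conditions de recouvrement. Les deux théorèmes découlent d'une seule majoration de variance.

**Mots-clés.** Fenêtre mobile; données fonctionnelles; champ mélangeant; consistance forte.

**Abstract.** We give a short proof of Younso's theorems on the consistency and, for cubic regions, the strong consistency of the moving window rule. The data form a stationary α-mixing field on $\mathbb Z^N$ with polynomial rate of exponent $\theta>2N$. We assume a Besicovitch condition, a bound on joint small ball probabilities, and covering number conditions. Both theorems follow from one variance bound, with no coupling and no exponential inequality. For strong consistency, β-mixing and completeness of the space are not needed, and the covering number may be almost as large as the sample size, instead of its square root.

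**Keywords.** Moving window rule; functional data; mixing random field; strong consistency.

## 1 Introduction

When curves are recorded at the sites of a lattice, a classifier has to be trained on data that are both infinite-dimensional and dependent. Abraham et al. (2006) gave conditions for the consistency of the moving window rule with independent curves, and Younso (2017) treated mixing sequences. For random fields, Younso (n.d.) states a consistency theorem under α-mixing and a strong consistency theorem under β-mixing. The full account is Younso (2018).

The usual route to strong consistency is an exponential concentration inequality for the integrated error. With dependent data, one first cuts the sample into blocks and couples them with independent blocks. We avoid these steps by working at a fixed point $x$. There the number of votes for a label is monotone in the sample size and in the radius of the window. It is therefore enough to control it along a sparse family of sizes and radii, and for such a family Chebyshev's inequality suffices.

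This use of monotonicity is Etemadi's (1981). Related elementary arguments for regression estimates appear in Walk (2010) and Hansmann et al. (2019), and Einmahl and Mason (2005) use geometric grids in both the sample size and the bandwidth. Our Lemmas 1 and 2 are short forms of standard estimates. The step that replaces blocking, coupling and concentration is Lemma 3, in which the grid is placed on the expected number of points in the window.

## 2 The moving window rule on a lattice

Let $(\mathcal E,d)$ be a metric space, and write $B_{x,r}$ for the closed ball with center $x$ and radius $r$. Let $\{(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field with values in $\mathcal E\times\{0,1\}$. The pair $(X,Y)$ to be classified has the law of $(X_{\mathbf 0},Y_{\mathbf 0})$ and is independent of the field. We write $\mu$ for the law of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$.

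The training data $D_{\mathbf n}$ are observed on $\mathcal I_{\mathbf n}=\prod_{s=1}^N\{1,\dots,n_s\}$, which has $\hat{\mathbf n}=n_1\cdots n_N$ sites. By $\mathbf n\to\infty$ we mean $\min_s n_s\to\infty$. The number of votes for the label $y$ within distance $r$ of $x$ is
$$T^y_{\mathbf n,r}(x)=\mathrm{Card}\{\mathbf i\in\mathcal I_{\mathbf n}:\ X_{\mathbf i}\in B_{x,r},\ Y_{\mathbf i}=y\}.$$
Given a deterministic smoothing factor $b=b(\mathbf n)>0$, the moving window rule is
$$g_{\mathbf n}(x)=\mathbb 1\{T^1_{\mathbf n,b}(x)>T^0_{\mathbf n,b}(x)\}.\tag{1}$$
Its error $L_{\mathbf n}=\mathbb P(g_{\mathbf n}(X)\ne Y\mid D_{\mathbf n})$ is compared with the error $L^*$ of the Bayes rule $g^*=\mathbb 1\{\eta>1/2\}$.

## 3 Hypotheses and results

The mixing coefficient is
$$\alpha(t)=\sup|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|.\tag{2}$$
The supremum runs over all sets $\mathcal S,\mathcal S'\subset\mathbb Z^N$ at Euclidean distance at least $t$, and over all events $A$ and $A'$ determined by the field on $\mathcal S$ and on $\mathcal S'$ respectively. We consider the rate
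$$\alpha(t)\le Ct^{-\theta}\quad(t>0),\qquad\text{with }\theta>2N.\tag{3}$$
The other hypotheses are those of Younso (n.d.).

**Assumption 1** There are totally bounded Borel sets $\mathcal E_1\subset\mathcal E_2\subset\cdots$ whose union has $\mu$-measure one. We write $\mathcal N_k(\epsilon)$ for the least number of open balls of radius $\epsilon$ that cover $\mathcal E_k$.

**Assumption 2** For each $k$ there is a constant $C_k$ such that
$$\mathbb P(X_{\mathbf i}\in B_{x,b},\ X_{\mathbf j}\in B_{x,b})\le C_k\,\mu(B_{x,b})^2$$
for all $\mathbf i\ne\mathbf j$, all $x\in\mathcal E_k$ and all values $b$ of the smoothing factor.

**Assumption 3** As $r\downarrow0$, the averages $\eta_r(x)=\mu(B_{x,r})^{-1}\int_{B_{x,r}}\eta\,d\mu$ converge to $\eta$ in $\mu$-measure (with $0/0=0$).

Younso states Assumption 2 with exponent $1+\epsilon_1$ for any $\epsilon_1\in\,]0,1]$, and we have kept the case $\epsilon_1=1$. The results do not depend on how that quantifier is read, since Section 5 removes the assumption altogether.

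**Theorem 1 (Consistency)** Suppose that (3) and Assumptions 1–3 hold. If $b\to0$ and $\mathcal N_k(b/2)/\hat{\mathbf n}\to0$ for every $k$ as $\mathbf n\to\infty$, then $\mathbb EL_{\mathbf n}\to L^*$.

For the almost sure statement we take, as Younso does, $\mathbf n=(n,\dots,n)$, and we write $n$ in place of $\mathbf n$.

**Theorem 2 (Strong consistency)** Suppose that (3) and Assumptions 1–3 hold and that $b\to0$. If there are positive integers $k_n$ such that
$$\mu(\mathcal E_{k_n}^c)\to0\qquad\text{and}\qquad\frac{(\log n)^2\,\mathcal N_{k_n}(b/2)}{n^N}\to0,\tag{4}$$
then $L_n\to L^*$ with probability one.

Theorem 1 is Younso's Theorem 1, and Theorem 2 contains his Theorem 2. Indeed, he assumes the rate (3) for the coefficient $\beta(t)$, which dominates $\alpha(t)$. He also assumes, for some integers $p_n\ge1$, that
$$\sum_n\mu(\mathcal E_{k_n}^c)<\infty\qquad\text{and}\qquad\frac{n^N}{Np_n^N\log(n)\,\mathcal N_{k_n}^2(b/2)}\to\infty .$$
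The second condition gives $\mathcal N_{k_n}(b/2)\le n^{N/2}$ for large $n$, so (4) holds. His further hypotheses, that $\mathcal E$ is Polish and that $\sum_n\mathcal N_{k_n}(b/2)\beta(p_n)<\infty$, are not used.

## 4 Proofs

The set $\bigcup_k\mathcal E_k$ is separable and has full measure. We restrict $x$ and the data to it, so that the votes are jointly measurable in $x$ and the data. Put
$$v_{\mathbf n}(x)=\hat{\mathbf n}\,\mu(B_{x,b}),\qquad 
\Delta_{\mathbf n}(x)=\frac1{v_{\mathbf n}(x)}\sum_{y=0}^1\big|T^y_{\mathbf n,b}(x)-\mathbb ET^y_{\mathbf n,b}(x)\big|.$$
Thus $v_{\mathbf n}(x)$ is the expected number of points in the window. We use $\Delta_{\mathbf n}(x)$ only where $v_{\mathbf n}(x)>0$. The dependence hypotheses enter through the first lemma alone.

**Lemma 1** Under (3) and Assumption 2, for each $k$ there is a constant $K_k$ such that
$$\operatorname{Var}T^y_{\mathbf n,r}(x)\le K_k\,\hat{\mathbf n}\,\mu(B_{x,r})\tag{5}$$
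for all $x\in\mathcal E_k$, all $y$ and $\mathbf n$, and every $r$ that is a value of the smoothing factor.

*Proof.* Let $q=\mu(B_{x,r})$. The vote is a sum of $\hat{\mathbf n}$ indicators, each of variance at most $q$. The covariance of those at sites $\mathbf i\ne\mathbf j$ is at most $C_kq^2$ and at most $\alpha(\|\mathbf i-\mathbf j\|)$. It is therefore at most the geometric mean $q\sqrt{C_k\alpha(\|\mathbf i-\mathbf j\|)}$. So (5) holds with $K_k=1+\sum_{\mathbf j\ne\mathbf 0}\sqrt{C_k\alpha(\|\mathbf j\|)}$, which is finite because $\theta/2>N$. ∎

**Lemma 2** Let $k\ge1$, $a>0$ and $G=\{x\in\mathcal E_k:v_{\mathbf n}(x)\ge a\}$. Then
$$0\le L_{\mathbf n}-L^*\le2\int|\eta_b-\eta|\,d\mu+\mu(\mathcal E_k^c)+\frac{a\,\mathcal N_k(b/2)}{\hat{\mathbf n}}+\int_G\min(1,\Delta_{\mathbf n})\,d\mu.\tag{6}$$

*Proof.* Conditioning on $X$ gives
$$L_{\mathbf n}-L^*=\int|2\eta-1|\,\mathbb 1\{g_{\mathbf n}\ne g^*\}\,d\mu,$$
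and the integrand is at most $1$. On $G$, the ratio $R=(T^1_{\mathbf n,b}-T^0_{\mathbf n,b})/v_{\mathbf n}$ has mean $2\eta_b-1$. Where $g_{\mathbf n}\ne g^*$, exactly one of $R$ and $2\eta-1$ is positive, so
$$|2\eta-1|\le|R-(2\eta-1)|\le\Delta_{\mathbf n}+2|\eta_b-\eta|.$$
It remains to bound $\mu(G^c)$. Cover $\mathcal E_k$ by $\mathcal N_k(b/2)$ balls of radius $b/2$. If one of them contains a point $x\in\mathcal E_k\setminus G$, it lies inside $B_{x,b}$ and so has measure less than $a/\hat{\mathbf n}$. Hence $\mu(\mathcal E_k\setminus G)\le a\,\mathcal N_k(b/2)/\hat{\mathbf n}$. ∎

Since $|\eta_b-\eta|\le1$, Assumption 3 shows that the first term of the bound (6) tends to $0$ as $b\to0$.

**Proof of Theorem 1.** By (5), $\mathbb E\Delta_{\mathbf n}(x)\le2\sqrt{K_k/a}$ for $x\in G$. Taking expectations in (6), with $k$ and $a$ fixed, we get
$$\limsup_{\mathbf n\to\infty}\,(\mathbb EL_{\mathbf n}-L^*)\le\mu(\mathcal E_k^c)+2\sqrt{K_k/a}.$$
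Let $a\to\infty$ and then $k\to\infty$. ∎

**Lemma 3** Fix $x\in\mathcal E_k$, assume (5), and let $J=\{n\ge3:v_n(x)\ge(\log n)^2\}$. Then $\mathbb 1\{n\in J\}\,\Delta_n(x)\to0$ with probability one.

*Proof.* Fix a label $y$ and a number $\lambda>1$, and drop $x$ and $y$ from the notation. Partition $J$ into the finite, nonrandom classes
$$J_{j,l}=\{n\in J:\ \lambda^j\le n^N<\lambda^{j+1},\ \ \lambda^l\le v_n<\lambda^{l+1}\},\qquad j,l\ge0.$$
If $n\in J_{j,l}$, then $j\log\lambda\le N\log n\le N\lambda^{(l+1)/2}$. So for each $l$ only $O(\lambda^{l/2})$ classes are nonempty.

In a nonempty class, let $n_-$ and $n_+$ be the least and greatest $n$, and let $b_-$ and $b_+$ be the least and greatest $b(n)$. Put
$$T_\pm=T_{n_\pm,b_\pm},\qquad v_\pm=n_\pm^N\,\mu(B_{x,b_\pm}).$$
Each of $b_\pm$ equals $b(m)$ for some $m$ in the class, and then $v_\pm=(n_\pm/m)^Nv_m\in[\lambda^{l-1},\lambda^{l+2}]$. Enlarging the region and the ball adds $v_+-v_-$ points to the window on average, and $T_+-T_-$ counts those with label $y$. Hence
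$$\mathbb ET_+-\mathbb ET_-\le v_+-v_-\le(\lambda^3-1)\lambda^l.$$
For every $n$ in the class we have $T_-\le T_{n,b(n)}\le T_+$, and therefore
$$|T_{n,b(n)}-\mathbb ET_{n,b(n)}|\le\max_\pm|T_\pm-\mathbb ET_\pm|+(\lambda^3-1)\lambda^l.\tag{7}$$
By (5) and Chebyshev's inequality,
$$\mathbb P\Big(\max_\pm|T_\pm-\mathbb ET_\pm|>(\lambda-1)\lambda^l\Big)\le\frac{2K_k\lambda^2}{(\lambda-1)^2}\,\lambda^{-l}.$$
The sum of these bounds over all nonempty classes is at most a constant times $\sum_l\lambda^{-l/2}<\infty$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. Since each class is finite and $\lambda^l\le v_n$, (7) shows that almost surely
$$|T_{n,b(n)}-\mathbb ET_{n,b(n)}|\le(\lambda^3+\lambda-2)\,v_n\quad\text{for all but finitely many }n\in J.$$
Let $\lambda\downarrow1$ along a sequence and add the bounds for the two labels. ∎

**Proof of Theorem 2.** For $n\ge3$, apply (6) with $k=k_n$ and $a=(\log n)^2$, and call the corresponding set $G_n$. The first three terms tend to $0$ by Assumption 3 and (4). By Lemma 3, for each $x\in\bigcup_k\mathcal E_k$,
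$$\mathbb 1_{G_n}(x)\min(1,\Delta_n(x))\to0\quad\text{almost surely}.$$
By Fubini's theorem, almost surely this convergence holds for $\mu$-almost every $x$. The last term of (6) then tends to $0$ almost surely, by dominated convergence. ∎

## 5 A complement on the dependence hypotheses

The proofs are now complete, and they used (2) only for pairs of single sites. Because (2) allows arbitrary sets of sites, it also yields (5) by itself. This is due to Bradley (1992, 1993). We include the argument, in the form needed here, to keep the paper self-contained.

**Proposition 1** If $\alpha(t)\to0$, with $\alpha$ defined by (2), then (5) holds with one constant for all $x$ and $r$. Consequently, Theorems 1 and 2 remain true when (3) and Assumption 2 are replaced by $\alpha(t)\to0$.

*Proof.* Choose an integer $p\ge1$ with $\alpha(p)\le1/12$. Let $\xi_{\mathbf i}$ be the centered indicator of $\{X_{\mathbf i}\in B_{x,r},\,Y_{\mathbf i}=y\}$, and write $\xi(\mathcal S)=\sum_{\mathbf i\in\mathcal S}\xi_{\mathbf i}$. Let $\mathcal S,\mathcal S'$ be finite sets at distance at least $p$, and put $U=\xi(\mathcal S)$ and $V=\xi(\mathcal S')$. We claim that
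$$\mathbb E(U+V)^2\le3\,\mathbb E(U-V)^2.\tag{8}$$
This is clear if $U$ or $V$ vanishes almost surely. Otherwise it suffices to show that their correlation $\rho$ is at most $1/2$.

For an integer $t$ and $1\le j\le m$, let $(U_j,V_j)$ be the sums over the translates of $\mathcal S$ and $\mathcal S'$ by $(jt,0,\dots,0)$. For large $t$, the translates of $\mathcal S$ are at distance at least $p$ from all those of $\mathcal S'$. Hence
$$\mathbb P\Big(\sum_jU_j>0,\ \sum_jV_j>0\Big)-\mathbb P\Big(\sum_jU_j>0\Big)\,\mathbb P\Big(\sum_jV_j>0\Big)\le\frac1{12}.$$
The pairs take values in a fixed finite set. As $t\to\infty$, stationarity and mixing show that their joint probabilities converge to those of $m$ independent copies of $(U,V)$. The inequality thus holds for independent copies. Letting $m\to\infty$, the central limit theorem transfers it to a standard Gaussian pair with correlation $\rho$. For that pair the left side equals $(\arcsin\rho)/2\pi$. So $\rho\le1/2$, which proves (8).

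Now let $\mathcal R$ be a finite subset of a coset of $p\mathbb Z^N$. Any choice of signs $s_{\mathbf i}=\pm1$ splits $\mathcal R$ into two sets at distance at least $p$. By (8),
$$\mathbb E\,\xi(\mathcal R)^2\le3\,\mathbb E\Big(\sum_{\mathbf i\in\mathcal R}s_{\mathbf i}\xi_{\mathbf i}\Big)^2.$$
Averaging over all choices of signs cancels the cross terms and gives $\mathbb E\,\xi(\mathcal R)^2\le3\,\mathrm{Card}(\mathcal R)\,\mu(B_{x,r})$. Finally, $\mathcal I_{\mathbf n}$ is a disjoint union of at most $p^N$ such sets, so the Cauchy–Schwarz inequality gives (5) with constant $3p^N$. ∎

## Bibliographie

[1] Abraham, C., Biau, G. and Cadre, B. (2006). On the kernel rule for function classification. *Ann. Inst. Statist. Math.*, 58, pp. 619–633.

[2] Bradley, R. C. (1992). On the spectral density and asymptotic normality of weakly dependent random fields. *J. Theoret. Probab.*, 5, pp. 355–373.

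[3] Bradley, R. C. (1993). Equivalent mixing conditions for random fields. *Ann. Probab.*, 21, pp. 1921–1926.

[4] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.*, 33, pp. 1380–1403.

[5] Etemadi, N. (1981). An elementary proof of the strong law of large numbers. *Z. Wahrsch. Verw. Gebiete*, 55, pp. 119–122.

[6] Hansmann, M., Kohler, M. and Walk, H. (2019). On the strong universal consistency of local averaging regression estimates. *Ann. Inst. Statist. Math.*, 71, pp. 1233–1263.

[7] Walk, H. (2010). Strong laws of large numbers and nonparametric estimation. In *Recent Developments in Applied Probability and Statistics*, Physica-Verlag, Heidelberg, pp. 183–214.

[8] Younso, A. (2017). On nonparametric classification for weakly dependent functional processes. *ESAIM: PS*, 21, pp. 452–466.

[9] Younso, A. (2018). On the consistency of kernel classification rule for functional random field. *Journal de la Société Française de Statistique*, 159, No. 1, pp. 68–87.

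[10] Younso, A. (n.d.). Kernel classification rule for functional random fields. Short communication, Damascus University.
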